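\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Op}{O_{\mathbb{P}}}
\newcommand{\op}{o_{\mathbb{P}}}
\newcommand{\Ln}{\mathcal{L}_n}
\newcommand{\eps}{\varepsilon}
\newcommand{\hbeta}{\widehat{\beta}}
\newcommand{\hSigma}{\widehat{\Sigma}}
\newcommand{\hTheta}{\widehat{\Theta}}
\newcommand{\htau}{\widehat{\tau}}
\newcommand{\hsigma}{\widehat{\sigma}}
\newcommand{\hv}{\widehat{v}}
\newcommand{\hb}{\widehat{b}}

\title{Debiased $\ell_1$-penalized Multinomial Regression: A short proof of
asymptotic normality, with a weaker sample size requirement}
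\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tian, Rusinek, Masurkar and Feng showed that the studentized debiased Lasso is
asymptotically normal in sparse multinomial regression. We give a short,
self-contained proof of their theorem. Writing the Hessian as a sum over pairs of
classes reduces the analysis to one inequality, which serves both the Lasso and
the nodewise Lasso, and one exact identity for the test statistic. Only
Bernstein's inequality and Lyapunov's central limit theorem are quoted, both for
scalar variables. The proof also removes two assumptions and lowers the power of
the number of classes in the sample size requirement from $18$ to $7$.
\end{abstract}

\section{Introduction}

Many classification problems have several classes and more predictors than
observations. The Lasso \cite{Tib} gives a sparse fit in such problems, but its
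bias invalidates the usual confidence intervals. The debiasing method
\cite{ZZ,vdG,JM} corrects the bias by one Newton step with an approximate inverse
Hessian. Tian, Rusinek, Masurkar and Feng \cite{TRMF} developed this method for
multinomial regression and used it to study risk factors for dementia.

The model is as follows. We observe independent pairs
$(x_i,y_i)\in\R^p\times\{1,\dots,K\}$, $i=1,\dots,n$, with $K\ge2$ and
\[
 \Prob(y_i=k\mid x_i)=p_k(x_i;\beta^*),\qquad
 p_k(x;\beta)=\frac{\exp(x^\top\beta^{(k)})}{\sum_{l=1}^K\exp(x^\top\beta^{(l)})}.
\]
Here $\beta\in\R^d$, $d=(K-1)p$, has blocks
$\beta^{(1)},\dots,\beta^{(K-1)}\in\R^p$, and $\beta^{(K)}=0$. The Lasso estimator is
\begin{equation}\label{eq:lasso}
 \hbeta\in\argmin_{\beta\in\R^d}\{\Ln(\beta)+\lambda\|\beta\|_1\},\qquad
 \Ln(\beta)=\frac1n\sum_{i=1}^n
 \Big[\log\sum_{k=1}^Ke^{x_i^\top\beta^{(k)}}-x_i^\top\beta^{(y_i)}\Big].
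\end{equation}
The main result of \cite{TRMF}, Theorem~4 there, says that each coordinate of
$\hbeta$ is asymptotically standard normal after debiasing and studentizing. We
give a simpler proof, for the same estimator and the same penalty levels, under
weaker hypotheses.

\subsection{Related works}

The only earlier proof of this theorem that we know of is the one in \cite{TRMF},
which follows the plan of van de Geer, B\"uhlmann, Ritov and Dezeure \cite{vdG}.
The result for generalized linear models in \cite{vdG} concerns one linear
predictor and bounded covariates, so it does not contain the theorem. General
frameworks such as \cite{NL} take the required estimation rates as hypotheses.
Our proof differs from that of \cite{TRMF} in three ways.
\begin{enumerate}[(i)]
\item To bound $\hbeta-\beta^*$, they prove restricted strong convexity by
truncation, symmetrization, contraction, concentration of suprema and peeling, and
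then localize the estimator. We use entrywise concentration of the Hessian at the
single point $\beta^*$, and no localization.
\item They give the nodewise Lasso a separate analysis, which has two cases and
quotes covering and restricted eigenvalue theorems. We apply the inequality already
used for $\hbeta$ a second time.
\item They derive rates for the nodewise residual variance, the estimated inverse
Hessian and the plug-in Hessian, and expand the variance estimate into seven terms.
We need none of these rates. The residual variance cancels from the statistic, and
the remaining denominator is handled by the triangle inequality.
\end{enumerate}

Most of the ingredients have appeared before. Comparing Hessians multiplicatively
is the idea of Bach's self-concordant analysis \cite{Bach}. The form we use, through
pairwise differences, is the analogue of Lemma~3.2 of Huang, Sun, Ying, Yu and Zhang
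\cite{HSYYZ} for the Cox model. That paper and \cite{HZ} combine such comparisons
with the optimality conditions to bound the Lasso error, and they are the closest
precedents for our first step. The bound of the form $1/(1+x)$ for an averaged
Hessian comes from work on logistic bandits \cite{FACF}. Transferring curvature
from a population matrix by entrywise closeness is done in \cite{vdGB}. The
cancellation in (iii) is noted for linear models in \cite[Remark~2.1]{vdG}. Our
contribution is to arrange these ideas so that they yield the whole multinomial
theorem, with unbounded covariates and growing $K$.

\subsection{Organization of this paper}

Section~\ref{sec:method} defines the procedure, derives the two identities behind
the proof, and states the theorem. Section~\ref{sec:discussion} discusses its scope.
Appendix~\ref{app:log} states an optional refinement, and
Appendix~\ref{app:proofs} contains all proofs.

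\subsection{Notations}

Every $u\in\R^d$ is divided into blocks like $\beta$, with $u^{(K)}=0$, and we put
$u^{kl}=u^{(k)}-u^{(l)}$ for $1\le k,l\le K$. The coordinate vectors of $\R^d$ are
$e_1,\dots,e_d$, and $u_{-j}$ is $u$ without coordinate $j$. For a matrix $M$, let
$\|M\|_{\max}$ be its largest absolute entry, and let $\|u\|_M=(u^\top Mu)^{1/2}$
when $M\succeq0$. The sub-exponential norm is
$\|Z\|_{\psi_1}=\inf\{t>0:\E e^{|Z|/t}\le2\}$. It satisfies
$\E|Z|^q\le2\,q!\,\|Z\|_{\psi_1}^q$, and the maximum of $N\ge2$ variables of bounded
$\psi_1$-norm is $\Op(\log N)$.

Limits are taken as $n\to\infty$. The dimensions, the sparsity levels and the index
$j$ may depend on $n$. The positive constants $c,C$, and those implicit in
$\lesssim$ and $\asymp$, depend only on the constants $c_0,C_0$ in the assumptions.
We write $a_n\gg b_n$ if $b_n/a_n\to0$, and ``w.h.p.'' means with probability
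tending to one. Finally,
\[
 \eps=\sqrt{\log(Kp)/n}.
\]

\section{Methods and theories}\label{sec:method}

\subsection{Estimation}

Let $B(x;\beta)$ be the Hessian in $\beta$ of $\log\sum_ke^{x^\top\beta^{(k)}}$, so
that $\nabla^2\Ln(\beta)=n^{-1}\sum_iB(x_i;\beta)$. Then $u^\top B(x;\beta)w$ is the
covariance of $x^\top u^{(k)}$ and $x^\top w^{(k)}$ when the class $k$ is drawn with
probability $p_k(x;\beta)$. Expressing this covariance through two independent
draws gives our first identity:
\begin{equation}\label{eq:pair}
 u^\top B(x;\beta)w=\sum_{1\le k<l\le K}p_k(x;\beta)\,p_l(x;\beta)\,
 (x^\top u^{kl})(x^\top w^{kl}).
\end{equation}
Thus $\beta$ enters the Hessian only through positive scalar weights, as it does in
binary logistic regression. We write
\[
 \Delta=\hbeta-\beta^*,\qquad g=\nabla\Ln(\beta^*),\qquad
 H_t=\nabla^2\Ln(\beta^*+t\Delta),\qquad \bar H=\int_0^1H_t\,dt,
\]
and set $H=H_0$, $\hSigma=H_1$, $\Sigma=\E H$ and $\Theta=\Sigma^{-1}$.

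\begin{assumption}\label{as:x}
For all $i$ and all $z\in\R^p$, $\E(z^\top x_i)^2\ge c_0\|z\|_2^2$ and
$\E e^{z^\top x_i}\le\exp(C_0\|z\|_2^2/2)$.
\end{assumption}

\begin{assumption}\label{as:beta}
Each block of $\beta^*$ has at most $s$ nonzero entries, where $1\le s\le p$.
\end{assumption}

\subsection{Statistical inference}

Fix $j\in\{1,\dots,d\}$, let $\Theta_j$ be column $j$ of $\Theta$, and put
$\tau^2=1/\Theta_{jj}$ and $v=\tau^2\Theta_j$. Then
\[
 v_j=1,\qquad \Sigma v=\tau^2e_j,\qquad \|v\|_\Sigma=\tau .
\]
The nodewise Lasso and the debiased estimator are
\begin{gather}
 \hv\in\argmin_{u\in\R^d:\,u_j=1}
 \Big\{\tfrac12u^\top\hSigma u+\lambda_j\|u_{-j}\|_1\Big\},\label{eq:node}\\
 \htau^2=(\hSigma\hv)_j,\qquad \hTheta_j=\hv/\htau^2,\qquad
 \hb_j=\hbeta_j-\hTheta_j^\top\nabla\Ln(\hbeta).\notag
\end{gather}
This is the procedure of \cite{TRMF}, whose $\widehat\gamma_j$ is our $-\hv_{-j}$.
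Minimizers in \eqref{eq:lasso} and \eqref{eq:node} exist by coercivity, and any of
them may be used. The optimality conditions are
\begin{equation}\label{eq:kkt}
 g+\bar H\Delta=\nabla\Ln(\hbeta)=-\lambda\kappa,\qquad
 \hSigma\hv=\htau^2e_j-\lambda_j\zeta,
\end{equation}
where $\kappa$ is a subgradient of $\|\cdot\|_1$ at $\hbeta$ and $\zeta$ is a
subgradient of $u\mapsto\|u_{-j}\|_1$ at $\hv$. In particular,
$\|\kappa\|_\infty\le1$ and $\|\zeta\|_\infty\le1$.

Let $h=\hv-v$ and $\hsigma=\|\hv\|_{\hSigma}$. By \eqref{eq:kkt},
$\htau^2=\hsigma^2+\lambda_j\|\hv_{-j}\|_1$. Hence, whenever $\hsigma>0$, we have
$\htau^2>0$ and the studentized statistic is
\begin{equation}\label{eq:T}
 T_j:=\frac{\sqrt n\,(\hb_j-\beta_j^*)}{\sqrt{\hTheta_j^\top\hSigma\hTheta_j}}
 =\frac{\sqrt n}{\hsigma}\Big[\htau^2\Delta_j-\hv^\top\nabla\Ln(\hbeta)\Big].
\end{equation}
Again by \eqref{eq:kkt}, we have
$\htau^2\Delta_j=(v+h)^\top\hSigma\Delta+\lambda_j\zeta^\top\Delta$ and
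$\hv^\top\nabla\Ln(\hbeta)=v^\top(g+\bar H\Delta)-\lambda\kappa^\top h$.
Subtracting gives our second identity:
\begin{equation}\label{eq:exact}
 \htau^2\Delta_j-\hv^\top\nabla\Ln(\hbeta)
 =-v^\top g+\lambda\kappa^\top h+\lambda_j\zeta^\top\Delta
  +h^\top\hSigma\Delta+v^\top(\hSigma-\bar H)\Delta .
\end{equation}
The first term on the right is an average of independent centered variables. The
proof shows that the other four are negligible.

\begin{assumption}\label{as:theta}
(i) $\Theta_j$ has at most $Ks_0$ nonzero entries.
(ii) $\max_{i,k}|x_i^\top\beta^{*(k)}|\le C_0$ almost surely.
\end{assumption}

\begin{theorem}\label{thm:main}
Let $\lambda=A\eps$ and $\lambda_j=A'\eps$, where $A$ and $A'$ are sufficiently
large constants. If Assumptions \ref{as:x}--\ref{as:theta} hold and
\begin{equation}\label{eq:n}
 n\gg K^7(s\log n+s_0)^2\log^2(Kp),
\end{equation}
then $T_j$ is well defined w.h.p.\ and $T_j\overset{\rm d}{\to}N(0,1)$.
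\end{theorem}

\begin{remark}
Theorem~4 of \cite{TRMF} assumes Assumptions \ref{as:x}--\ref{as:theta} for every
$j$, together with
\[
 n\gg K^{18}s^2\log^2(Kp)\log^2(np)+K^{10}s_0^2\log^2(Kp),
\]
which implies \eqref{eq:n}. It also assumes $\max_k\|\beta^{*(k)}\|_2\le C$ and
$\max_j\|\Theta_j\|_2\le C$, which we do not need. So Theorem~\ref{thm:main}
contains it. Since our observations need not be identically distributed, the
normality statement in their Theorem~6 is covered as well.
\end{remark}

\begin{remark}
Lemma~\ref{lem:norms} gives $\|\Theta_j\|_2\ge\tau^{-2}\ge cK$. A constant bound on
$\|\Theta_j\|_2$ therefore forces $K$ to stay bounded, and removing it is what allows
$K\to\infty$. For example, if $\beta^*=0$ and $\E x_ix_i^\top=I_p$, then
$\Theta=K(I_{K-1}+\mathbf 1\mathbf 1^\top)\otimes I_p$, and
Assumption~\ref{as:theta} holds with $s_0=1$ for every $K$.
\end{remark}

\section{Discussion}\label{sec:discussion}

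The proof is short because the inference theorem already requires $n$ to exceed the
square of the sparsity. In that regime, entrywise concentration of the Hessian at
$\beta^*$ supplies enough curvature, and \eqref{eq:pair} carries it along the segment
from $\beta^*$ to $\hbeta$. The estimation and prediction bounds of \cite{TRMF} also
cover sample sizes linear in $s$, without Assumption~\ref{as:theta}(ii). We neither
use nor reprove those bounds, and we do not treat misspecified models. We do not
know whether the exponent $7$ in \eqref{eq:n} is the best possible.

\appendix

\section{Beyond the Extra Logarithmic Factor}\label{app:log}

For fixed $K$ and $s_0\lesssim s$, the authors of \cite{TRMF} note that their sample
size requirement exceeds the conjectured threshold $(s\log p)^2$ by a factor
$\log^2(np)$. One more application of Bernstein's inequality removes this factor.
The proof of Theorem~\ref{thm:main} does not depend on this refinement.

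\begin{theorem}\label{thm:nolog}
Theorem~\ref{thm:main} remains true with \eqref{eq:n} replaced by
$n\gg K^7(s+s_0)^2\log^2(Kp)$.
\end{theorem}

\section{Proofs}\label{app:proofs}

We quote two facts about independent real variables $Z_1,\dots,Z_n$.
\emph{Bernstein's inequality} \cite[Theorem~2.10]{BLM} states that if
$\E|Z_i|^q\le\frac12q!\,\nu^2b^{q-2}$ for all $i$ and all integers $q\ge2$, then
\begin{equation}\label{eq:bern}
 \Prob\Big(\Big|\frac1n\sum_i(Z_i-\E Z_i)\Big|>\nu\sqrt{2t/n}+bt/n\Big)\le2e^{-t},
 \qquad t>0.
\end{equation}
Bounded $\psi_1$-norms allow $\nu,b\le C$. \emph{Lyapunov's theorem} states that if
$\E Z_i=0$, $V_n=\sum_i\E Z_i^2$ and $\sum_i\E Z_i^4=o(V_n^2)$, then
$V_n^{-1/2}\sum_iZ_i\overset{\rm d}{\to}N(0,1)$.

\subsection{Lemmas and their proofs}

Assumptions \ref{as:x}--\ref{as:theta} are in force, and $\lambda,\lambda_j$ are as in
Theorem~\ref{thm:main}. Define
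\[
 B_i=B(x_i;\beta^*),\qquad Q_i(u)=u^\top B_iu,\qquad
 \rho_i(u)=\max_{k,l}|x_i^\top u^{kl}|,\qquad \rho=\max_i\rho_i(\Delta).
\]

\begin{lemma}\label{lem:norms}
For all $u\in\R^d$ and all $i$,
\[
 \rho_i(u)^2\le CKQ_i(u),\qquad \|Q_i(u)\|_{\psi_1}\le C\|u\|_\Sigma^2,\qquad
 \|u\|_2\le CK\|u\|_\Sigma .
\]
Moreover, $\tau^2\asymp1/K$ and $\max_m\|e_m\|_\Sigma^2\le C/K$.
\end{lemma}

\begin{lemma}\label{lem:hessian}
We have $e^{-2\rho}H\preceq\hSigma\preceq e^{2\rho}H$ and $\bar H\succeq H/(1+2\rho)$.
If $\rho\le1$, then for all $u\in\R^d$ and $t\in[0,1]$,
\[
 |u^\top(H_t-H)v|\le CD\|u\|_H,\qquad\text{where}\quad
 D^2=\frac Kn\sum_{i=1}^nQ_i(v)\,Q_i(\Delta).
\]
\end{lemma}

\begin{lemma}\label{lem:basic}
Let $(\theta,\xi,\mu,\bar s)$ be either $(\beta^*,g,\lambda,s)$ or
$(v,(H-\Sigma)v,\lambda_j,s_0)$, and suppose $K^3\bar s\eps\to0$. Then
$\|H-\Sigma\|_{\max}=\Op(\eps)$, and there is a random variable $a\ge0$ with
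$a^2=\Op(K^3\bar s\eps^2)$ such that w.h.p., for all $u\in\R^d$ simultaneously,
\begin{equation}\label{eq:basic}
 \mu\big(\|\theta\|_1-\|\theta+u\|_1\big)-\xi^\top u\le a\|u\|_H-\frac\mu4\|u\|_1 .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:norms}]
Assumption~\ref{as:theta}(ii) gives $p_k(x_i;\beta^*)\asymp1/K$. By
Assumption~\ref{as:x}, the mean and the $\psi_1$-norm of $(z^\top x_i)^2$ are both of
order $\|z\|_2^2$. So \eqref{eq:pair} and the triangle inequality give
\[
 Q_i(u)\asymp\frac1{K^2}\sum_{k<l}(x_i^\top u^{kl})^2,\qquad
 \|Q_i(u)\|_{\psi_1}\lesssim\frac1{K^2}\sum_{k<l}\|u^{kl}\|_2^2\asymp\|u\|_\Sigma^2 .
\]
Averaging $(x_i^\top u^{kl})^2\le2(x_i^\top u^{kk'})^2+2(x_i^\top u^{k'l})^2$ over
$k'=1,\dots,K$ now yields $\rho_i(u)^2\le CKQ_i(u)$. Since
$|x_i^\top u^{(k)}|\le\rho_i(u)$, taking expectations gives
$\|u^{(k)}\|_2^2\le CK\|u\|_\Sigma^2$ for each $k$. Summing over $k$ bounds $\|u\|_2$,
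and taking $u=v$ gives $1\le CK\tau^2$. For $u=e_m$, only $K-1$ pairs contribute to
the sums above, so $\|e_m\|_\Sigma^2\le C/K$. Finally,
$\tau^2=e_j^\top\Sigma v\le\|e_j\|_\Sigma\,\tau$, so $\tau^2\le C/K$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hessian}]
We have
\[
 \frac{p_k(x_i;\beta^*)}{p_k(x_i;\beta^*+t\Delta)}
 =\sum_{l=1}^Kp_l(x_i;\beta^*)\,e^{t\,x_i^\top\Delta^{lk}}
 \in\big[e^{-t\rho_i(\Delta)},\,e^{t\rho_i(\Delta)}\big].
\]
Moving from $\beta^*$ to $\beta^*+t\Delta$ therefore multiplies each weight in
\eqref{eq:pair} by a factor between $e^{-2t\rho_i(\Delta)}$ and $e^{2t\rho_i(\Delta)}$.
Hence $e^{-2t\rho}H\preceq H_t\preceq e^{2t\rho}H$. The bound on $\bar H$ follows from
$\int_0^1e^{-2t\rho}dt\ge1/(1+2\rho)$, which is a rearrangement of
$e^{2\rho}\ge1+2\rho$. If $\rho\le1$, each factor is within $C\rho_i(\Delta)$ of $1$.
The Cauchy--Schwarz inequality in \eqref{eq:pair} then gives
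\[
 |u^\top(H_t-H)v|\le\frac Cn\sum_i\rho_i(\Delta)\sqrt{Q_i(v)Q_i(u)}\le CD\|u\|_H,
\]
where the last step uses $\rho_i(\Delta)^2\le CKQ_i(\Delta)$ and Cauchy--Schwarz in $i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Every entry of $g$, $H-\Sigma$ and $(H-\Sigma)v$ is an average of independent centered
variables of bounded $\psi_1$-norm. For $g$, the summands are entries of
$[p_k(x_i;\beta^*)-\mathbf 1\{y_i=k\}]x_i$. For the other two, use
$|u^\top B_iw|\le Q_i(u)+Q_i(w)$ and Lemma~\ref{lem:norms}, with
$u,w\in\{e_1,\dots,e_d,v\}$. Since $\eps\to0$, inequality \eqref{eq:bern} and a union
bound give $\|H-\Sigma\|_{\max}=\Op(\eps)$. With $t=2\log(Kp)$ and $A,A'$ large, they
also give $\Prob(\|\xi\|_\infty>\mu/2)\le2/d$.

To include the case of bounded $d$, put
$\eta=\|\xi\|_2\mathbf 1\{\|\xi\|_\infty>\mu/2\}$. Then
$|\xi^\top u|\le\frac\mu2\|u\|_1+\eta\|u\|_2$ for all $u$, and
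$(\E\eta)^2\le(2/d)\,\E\|\xi\|_2^2\le C/n$, so $\eta=\Op(\eps)$.

The support $S$ of $\theta$ has at most $K\bar s$ elements, and
$\|\theta\|_1-\|\theta+u\|_1\le2\|u_S\|_1-\|u\|_1$. Thus the left side of
\eqref{eq:basic} is at most
\[
 (2\mu\sqrt{K\bar s}+\eta)\|u\|_2-\frac\mu2\|u\|_1
 \le a\|u\|_\Sigma-\frac\mu2\|u\|_1,\qquad a:=CK(2\mu\sqrt{K\bar s}+\eta),
\]
by Lemma~\ref{lem:norms}. As $K\bar s\ge1$, we have $a^2=\Op(K^3\bar s\eps^2)$. It
remains to note that $\|u\|_\Sigma\le\|u\|_H+\|H-\Sigma\|_{\max}^{1/2}\|u\|_1$, and that
$a\|H-\Sigma\|_{\max}^{1/2}=\Op\big(\eps\sqrt{K^3\bar s\eps}\big)$ is at most $\mu/4$
w.h.p.
\end{proof}

\subsection{Proofs of theorems}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $r=K^3(s\log n+s_0)\eps^2$. Since $\tau^2\asymp1/K$ and
$\log(np)\lesssim\log n\cdot\log(Kp)$, condition \eqref{eq:n} implies
\begin{equation}\label{eq:small}
 \sqrt n\,r/\tau\to0,\qquad K/n\to0,\qquad K^3s_0\eps\to0,\qquad
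 K^3s\eps\sqrt{\log(np)}\to0 .
\end{equation}
We work on the event where \eqref{eq:basic} holds in both cases, and call the two
random variables $a_1$ and $a_2$.

\medskip\noindent\textbf{Step 1: the Lasso.}
By \eqref{eq:kkt} and the subgradient inequality,
$\Delta^\top\bar H\Delta\le\lambda(\|\beta^*\|_1-\|\hbeta\|_1)-g^\top\Delta$. Lemmas
\ref{lem:hessian} and \ref{lem:basic} turn this into
\[
 \frac{\|\Delta\|_H^2}{1+2\rho}+\frac\lambda4\|\Delta\|_1\le a_1\|\Delta\|_H .
\]
Hence $\|\Delta\|_H\le a_1(1+2\rho)$ and $\lambda\|\Delta\|_1\le4a_1^2(1+2\rho)$. Also
$\rho\le R\|\Delta\|_1$, where $R=\max_i\|x_i\|_\infty=\Op(\sqrt{\log(np)})$. Therefore
$\rho/(1+2\rho)\le4Ra_1^2/\lambda$, which is $\op(1)$ by \eqref{eq:small}. We conclude
that
\begin{equation}\label{eq:delta}
 \rho=\op(1),\qquad \|\Delta\|_H^2+\eps\|\Delta\|_1=\Op(K^3s\eps^2).
\end{equation}
By Lemma~\ref{lem:norms}, the variables $KQ_i(v)$ have bounded $\psi_1$-norms, so
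\begin{equation}\label{eq:D}
 D^2\le\max_iKQ_i(v)\cdot\|\Delta\|_H^2=\Op(\log n)\,\|\Delta\|_H^2=\Op(r).
\end{equation}
From now on we also restrict to the event $\rho\le1$, which holds w.h.p.

\medskip\noindent\textbf{Step 2: the nodewise Lasso.}
Since $h_j=0$, we have $h^\top\Sigma v=0$, and \eqref{eq:kkt} gives
$h^\top\hSigma\hv\le\lambda_j(\|v\|_1-\|\hv\|_1)$. Thus
\[
 h^\top\hSigma h\le\lambda_j(\|v\|_1-\|v+h\|_1)-h^\top(H-\Sigma)v-h^\top(\hSigma-H)v .
\]
The same two lemmas give
$e^{-2}\|h\|_H^2+\frac{\lambda_j}4\|h\|_1\le(a_2+CD)\|h\|_H$. Hence
$\|h\|_H\le e^2(a_2+CD)$, and
\begin{equation}\label{eq:h}
 \|h\|_H^2+\eps\|h\|_1=\Op(r).
\end{equation}

\noindent\textbf{Step 3: the statistic.}
By Lemma~\ref{lem:hessian} and \eqref{eq:small}--\eqref{eq:h}, the sum of the last four
terms of \eqref{eq:exact} has absolute value at most
\[
 \lambda\|h\|_1+\lambda_j\|\Delta\|_1+e^2\|h\|_H\|\Delta\|_H+CD\|\Delta\|_H
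 =\Op(r)=\op(\tau/\sqrt n).
\]
For the denominator, $\|v\|_H^2=n^{-1}\sum_iQ_i(v)$ has mean $\tau^2$ and variance at
most $C\tau^4/n$, so $\|v\|_H/\tau\to1$ in probability. By \eqref{eq:small} we have
$r=o(\tau^2)$, so $\big|\|\hv\|_H-\|v\|_H\big|\le\|h\|_H=\op(\tau)$. Since
$e^{-\rho}\|\hv\|_H\le\hsigma\le e^\rho\|\hv\|_H$, it follows that $\hsigma/\tau\to1$ in
probability. In particular $\hsigma>0$ w.h.p., and \eqref{eq:T} becomes
\[
 T_j=(1+\op(1))\Big[-\frac{\sqrt n\,v^\top g}{\tau}+\op(1)\Big].
\]

Finally, $-v^\top g=n^{-1}\sum_iZ_i$ with
$Z_i=x_i^\top v^{(y_i)}-\sum_kp_k(x_i;\beta^*)\,x_i^\top v^{(k)}$. Given $x_i$, the
variable $Z_i$ has mean $0$ and variance $Q_i(v)$, and
$Z_i^2\le\rho_i(v)^2\le CKQ_i(v)$. Therefore $\sum_i\E Z_i^2=n\tau^2$ and
$\E Z_i^4\le CK\,\E[Q_i(v)^2]\le CK\tau^4$. As $K/n\to0$, Lyapunov's theorem gives
$-\sqrt n\,v^\top g/\tau\overset{\rm d}{\to}N(0,1)$, and the theorem follows.
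\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nolog}]
Repeat the preceding proof with $r=K^3(s+s_0)\eps^2$. Only the last limit in
\eqref{eq:small} and the bound $D^2=\Op(r)$ need new arguments.

If $Kp\ge n^{1/8}$, then $\log(np)\le9\log(Kp)$, and the limit follows from the sample
size condition. Otherwise $K^3s\le(Kp)^3\le n^{3/8}$, so
$K^3s\eps\sqrt{\log(np)}\lesssim n^{-1/8}\log n\to0$. In particular, \eqref{eq:delta}
still holds.

To bound $D$, let $W_i=KQ_i(v)$ and $L=C\log n$, with $C$ so large that
$\max_iW_i\le L$ w.h.p. On that event $D^2=\Delta^\top G\Delta$, where
$G=n^{-1}\sum_i\min(W_i,L)B_i$. Cauchy--Schwarz and Lemma~\ref{lem:norms} give
$\E[W_iQ_i(u)]\le C\|u\|_\Sigma^2$, so $\E G\preceq C\Sigma$. For any entry $Y$ of $B_i$
and any integer $q\ge2$, they also give
\[
 \E|\min(W_i,L)\,Y|^q\le L^{q-2}(\E W_i^4)^{1/2}(\E Y^{2q})^{1/2}\le C^qq!\,L^{q-2}.
\]
Thus \eqref{eq:bern} applies with $\nu\le C$ and $b\le CL$. A union bound yields
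$\|G-\E G\|_{\max}=\Op(\eps+L\eps^2)=\Op(\eps)$, because $\eps=o(n^{-1/4})$. Hence
w.h.p.
\[
 D^2\le C\|\Delta\|_H^2+\big(C\|H-\Sigma\|_{\max}+\|G-\E G\|_{\max}\big)\|\Delta\|_1^2 .
\]
By \eqref{eq:delta}, the right side is
$\Op\big(K^3s\eps^2(1+K^3s\eps)\big)=\Op(r)$.
\end{proof}

\end{document}
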